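\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\DD{\mathcal{D}}
\def\LL{\mathcal{L}}
\def\XX{\mathcal{X}}
\def\eps{\varepsilon}
\def\Mt{\widetilde{M}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Bounding Gaussian Tail Probabilities with Algebraic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical bounds for the Gaussian tail $1-\Phi$ have the form $\phi/h$, where $h$ satisfies a polynomial equation $P(x,h(x))=0$. We determine how accurate such bounds can be, up to absolute constants in the exponent. If $P$ has degree at most $n$ in $x$ and at most $d$ in $h$, then the maximal relative error on $[0,\infty)$ is at least $\exp(-Cnd/\log(2d))$. For $d\le n$, the error $\exp(-cnd/\log(2d))$ is attained by a function $h$ which may be defined piecewise. On $[0,1]$ the same statements hold with the exponent $nd\log(2n)$.
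\end{abstract}

\section{Introduction}

Let $\phi$ and $\Phi$ be the density and the distribution function of the standard Gaussian law. Most of the familiar inequalities for $\Phi(-x)$ compare it with $\phi(x)/h(x)$ for a simple function $h>0$. Gordon (1941) showed that
\begin{equation}
\label{Gordon}
	\frac{\phi(x)}{x+1/x} \ < \ \Phi(-x) \ < \ \frac{\phi(x)}{x} \quad\text{for } x>0 ,
\end{equation}
and Laplace's continued fraction supplies rational functions $h$ of every degree. Square roots lead to bounds which remain useful at the origin. For instance, Birnbaum (1942) and Sampford (1953) obtained
\[
	\frac{2\phi(x)}{x+\sqrt{4+x^2}} \ < \ \Phi(-x) \ < \ \frac{4\phi(x)}{3x+\sqrt{8+x^2}}
	\quad\text{for } x\ge 0 .
\]
Shenton (1954), Kouba (2006) and D\"umbgen (2010) combined both devices. Their bounds correspond to
\begin{equation}
\label{CF}
	h_k(x) \ = \ x+\cfrac{1}{x+\cfrac{2}{\ddots\ x+\cfrac{k}{g_k(x)}}}
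\end{equation}
with $g_k(x)=\sqrt{c_k+\tau_k^2x^2}+(1-\tau_k)x$. For his choice of $c_k$ and $\tau_k$, D\"umbgen proves that the relative error is at most $1/[8(k+3/2)^2]$ on the whole half-line. Gasull and Utzet (2014) identified the best members of a three-parameter family of square-root bounds, and Avram (2013) asked for an optimal modification $g_k$ in \eqref{CF}.

Behind these refinements lies the question of how accurate a bound of this kind can possibly be. Let us say that a polynomial in two variables has \emph{type} $(n,d)$ if its degree is at most $n$ in the first and at most $d$ in the second variable. A function $h:I\to(0,\infty)$ has type $(n,d)$ if
\[
	P(x,h(x)) \ = \ 0 \quad\text{for all } x\in I
\]
with some real polynomial $P\ne0$ of type $(n,d)$. Continuity is not required, so case distinctions, maxima and minima are allowed, as are nested radicals and implicit definitions. Rational functions have $d=1$, and the square-root bounds \eqref{CF} have type $(2k+2,2)$. We study
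\[
	E_I(n,d) \ := \ \inf_{h\text{ of type }(n,d)} \ \sup_{x\in I}\
		\Bigl|\frac{\phi(x)/h(x)}{\Phi(-x)}-1\Bigr| .
\]
An approximation with relative error at most $\eps<1$ yields the lower and upper bounds $\phi/[(1\pm\eps)h]$, which have the same type. Thus there is no need to treat approximations and bounds separately.

We prove that, uniformly in $1\le d\le n$,
\begin{equation}
\label{main}
	-\log E_{[0,\infty)}(n,d) \ \asymp \ \frac{nd}{\log(2d)}
	\qquad\text{and}\qquad
	-\log E_{[0,1]}(n,d) \ \asymp \ nd\log(2n) .
\end{equation}
Here $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. The lower bounds for the errors hold for $d>n$, too.

An equation of type $(n,d)$ has about $nd$ coefficients. So on $[0,1]$ the number of correct digits per coefficient grows without bound. On the half-line it is bounded, and it tends to zero as $d\to\infty$. Among all types with $(n+1)(d+1)\le N$, the best error on the half-line has an exponent of order $N$, and this order requires $d$ to stay bounded.

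The closest earlier work concerns either rational functions or compact sets. Geometric rates for rational approximation of Cauchy integrals are the subject of Gonchar and Rakhmanov (1987), and the case $d=1$ of \eqref{main} should be regarded as classical in nature. Borwein (1986) and Wielonsky (1997) determined how small $P(z,e^z)$ can be on a disc if $d$ is fixed. For an entire function $f$ of finite positive order, Coman and Poletsky (2007) showed that the smallest norm of $P(z,f(z))$ on the unit disc, for normalized $P$ of total degree $n$, has an exponent of order $n^2\log n$. This holds along a subsequence of degrees, and for all large degrees if $f$ grows regularly. Our lower bound for $E_{[0,1]}(n,n)$ is of that kind. But a polynomial which is small along a graph need not have a zero near each point of the graph, so such results do not provide uniform approximations. The same difficulty is known from approximation by algebraic numbers (Wirsing 1961). We are not aware of earlier results on the half-line for growing $d$.

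In Section~\ref{First} we draw two conclusions from the derivative of the approximation error and introduce a capacity for subsets of $[0,\infty)$. In Section~\ref{Lower} we bound the capacity of the set on which an algebraic curve is close to Mills' ratio. This gives the lower bounds for the errors. The same estimate is then used in Section~\ref{Upper} to prove the matching upper bounds.

\section{First Steps}
\label{First}

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. The entries of a type may be arbitrary real numbers $\ge1$. Mills' ratio
\[
	M(x) \ := \ \frac{\Phi(-x)}{\phi(x)} \ = \ \int_0^\infty e^{-xt-t^2/2}\,dt
\]
is an entire function with $M'=xM-1$ and $|M(x)|\le M(\re x)$. We have $|M'|\le5$ on $[-1,\infty)$, and
\begin{equation}
\label{M}
	M(x)\le1.26, \qquad |M'(x)|\le1, \qquad 1\le(1+x)M(x)\le\pi/2 \qquad\text{for } x\ge0 .
\end{equation}
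The last two inequalities follow from the bounds with affine $h$ in D\"umbgen (2010, Section~2.1). Since $h$ and $y=1/h$ have the same type, our task is to approximate $M$ by $y$.

\subsection{The derivative of the approximation error}

As in D\"umbgen (2010), we start from
\[
	\Delta(x) := \phi(x)y(x)-\Phi(-x), \qquad
	\Delta'=\phi\,\omega, \qquad \omega := y'-xy+1 .
\]
We use this identity for complex $x$ as well. Let $\rho,\eta$ be parameters with
\begin{equation}
\label{rho.eta}
	\eta\ge200 \qquad\text{and}\qquad 5\le\rho\le\sqrt\eta/2 .
\end{equation}

\paragraph{\sl Recipe 1 (semicircles).}
Let $\rho/2\le r\le\sqrt\eta/2$, and let $y$ be analytic along the upper semicircle from $r$ to $-r$. Then the inequalities $|\omega|\le e^{-\eta/4}$ and $|y|\le e^{2\rho^2/25}$ cannot both hold on the whole semicircle.

Indeed, the first inequality gives $|\Delta(r)-\Delta(-r)|\le\sqrt\eta\,e^{-\eta/8}<0.1$. The second one gives $\phi(r)|y(\pm r)|\le0.4\,e^{-0.045\rho^2}<0.15$, whence $|\Delta(r)-\Delta(-r)|\ge\Phi(r)-\Phi(-r)-0.3>0.6$.

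\paragraph{\sl Recipe 2 (real intervals).}
Let $y$ be real-analytic on a subinterval of $[-1,e^{\eta/10}+1]$ with $|\omega|>e^{-\eta/2}$. Then the points with $|y-M|\le5e^{-\eta}$ lie in an interval of length $20e^{-\eta/2}$.

For at each such point, $(y-M)'=\omega+x(y-M)$ has the fixed sign of $\omega$ and modulus at least $e^{-\eta/2}/2$.

\subsection{Measuring subsets of the half-line}

A \emph{test function} is a continuous function $\Psi$ from the Riemann sphere to $[0,1]$ which is locally Lipschitz outside a finite set and has finite Dirichlet integral. With integrals taken with respect to area, we write
\[
	\DD(\Psi):=\int_\C|\nabla\Psi|^2, \qquad
	\LL_{a,b}(\Psi):=\int_{a<|x|<b}\frac{\Psi(x)^2}{|x|^2} .
\]
For $\rho,\eta$ as in \eqref{rho.eta} and $B\subset[0,\infty)$ let
\[
	\cp_{\rho,\eta}(B) \ := \ \inf\bigl\{\DD(\Psi)+\LL_{\rho/2,\,20\sqrt\eta}(\Psi) :
		\Psi \text{ is a test function, } \Psi=1 \text{ on } B\bigr\} .
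\]
This is increasing in $B$ and decreasing in $\rho$. Taking maxima of test functions shows that it is finitely subadditive.

\begin{Lemma}
\label{lem:cap}
{\rm(a)} If $b\ge2a$ and $s\ge1$, then $\LL_{a/s,\,bs}(\Psi)\le C\log^2(2s)\bigl(\DD(\Psi)+\LL_{a,b}(\Psi)\bigr)$.

\noindent
{\rm(b)} $\cp_{\rho,\eta}([0,\infty))\ge c\log(\eta/\rho^2)$ and $\cp_{\rho,\eta}([0,1])\ge c/\log\rho$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cap}]
In the coordinates $x=e^{t+i\theta}$, the quantities $\DD$ and $\LL$ are integrals of $\Psi_t^2+\Psi_\theta^2$ and $\Psi^2$ with respect to $dt\,d\theta$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{radial}
	\Psi(t_1,\theta)^2 \ \le \ 2\Psi(t_2,\theta)^2+2|t_1-t_2|\int_\R\Psi_t(t,\theta)^2\,dt .
\end{equation}
For (a), average over $t_2$ in an interval of length $\log2$ at either end of $[\log a,\log b]$. Then integrate over $\theta$ and over $t_1$ in the adjacent outer interval of length $\log s$.

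If $\Psi$ takes the value $1$ on a circle $|x|=r$, then $\int(\Psi^2+\Psi_\theta^2)\,d\theta\ge c$ on that circle. Integrating over $r\in[\rho/2,20\sqrt\eta]$ gives the first part of (b). If $\Psi=1$ on $[0,1]$, we get $\DD+\LL_{1/2,1}\ge c$ in the same way. By \eqref{radial} with $t_2=t_1+\log\rho$, also $\LL_{1/2,1}\le2\LL_{\rho/2,\rho}+2\DD\log\rho$. This proves the second part.
\end{proof}

\section{Algebraic Curves and Limits of Accuracy}
\label{Lower}

For a real polynomial $S(x,y)$, let $A(S,\eta)$ be the union of $[e^{\eta/10},\infty)$ and the set of all $x\ge0$ such that
\[
	|\xi-x|+|\zeta-M(x)| \ \le \ e^{-\eta} \quad\text{for some } (\xi,\zeta)\in\R^2 \text{ with } S(\xi,\zeta)=0 .
\]

\begin{Lemma}
\label{lem:curve}
If $S\ne0$ has type $(n,d)$ and \eqref{rho.eta} holds, then
\[
	\cp_{\rho,\eta}(A(S,\eta)) \ \le \ C\Bigl(\frac{nd}{\eta}+\frac{n}{\rho^2}\Bigr) .
\]
\end{Lemma}

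\begin{Theorem}
\label{thm:lower}
For all $n,d\ge1$,
\[
	E_{[0,\infty)}(n,d) \ \ge \ \exp\Bigl(-\frac{Cnd}{\log(2d)}\Bigr)
	\qquad\text{and}\qquad
	E_{[0,1]}(n,d) \ \ge \ \exp\bigl(-Cnd\log(2n)\bigr) .
\]
\end{Theorem}

The proof of the lemma combines the classical length--area method with a count of real arcs in the spirit of Khovanskii (1991).

\begin{proof}[\bf Proof of Lemma~\ref{lem:curve}]
We remove from $S$ all repeated factors and all factors which depend on $x$ only. This deletes at most $n$ vertical lines from its zero set. Let $\XX$ be the compact Riemann surface of the remaining curve; it may be disconnected or empty. The meromorphic function $x$ is nonconstant on each component of $\XX$. Counted with multiplicity, $x$ has at most $d$ poles and $y$ has at most $n$ poles. Hence each of $S_x$ and $S_y$ has at most $2nd$ poles. Since $S_y$ vanishes identically on no component, it has at most $2nd$ zeros. Consequently
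\[
	\omega \ = \ -S_x/S_y-xy+1
\]
has at most $6nd$ poles.

\emph{A test function.} Let $T:=\rho^2/25\ge1$. Define $\psi_1,\psi_2:\XX\to[0,1]$ by
\[
	\psi_1=\begin{cases}1&\text{if }|\omega|\le e^{-\eta/2},\\ 0&\text{if }|\omega|\ge e^{-\eta/4},\end{cases}
	\qquad
	\psi_2=\begin{cases}1&\text{if }|y|\le e^{T},\\ 0&\text{if }|y|\ge e^{2T},\end{cases}
\]
with linear interpolation in $\log|\omega|$ and $\log|y|$, respectively. Let $\psi:=\min(\psi_1,\psi_2)$, and let $\Psi(x)$ be the maximum of $\psi$ over the points of $\XX$ above $x$, with $\Psi:=0$ if $\XX$ is empty. The Dirichlet integral is conformally invariant, and a nonconstant meromorphic function takes each value as often as it has poles. Thus $\Psi$ is a test function with
\begin{equation}
\label{energy}
	\DD(\Psi) \ \le \ \int_\XX|\nabla\psi|^2 \ \le \ 6nd\,\frac{2\pi}{\eta/4}+n\,\frac{2\pi}{T} .
\end{equation}
For all but finitely many $r\in[\rho/2,\sqrt\eta/2]$, the path $\theta\mapsto re^{i\theta}$, $0\le\theta\le2\pi$, avoids the critical values of $x$. By Recipe~1, $\psi$ has a zero on each lift of this path to $\XX$. So $\int\psi^2\,d\theta\le C\int\psi_\theta^2\,d\theta$ on each lift. Summing over the lifts and integrating with respect to $dr/r$, we obtain
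\[
	\LL_{\rho/2,\sqrt\eta/2}(\Psi) \ \le \ C\int_\XX|\nabla\psi|^2 .
\]
By \eqref{energy} and Lemma~\ref{lem:cap}(a) with $s=40$, the set $\{x\ge0:\Psi(x)=1\}$ satisfies the asserted bound.

\emph{The remaining points.} We mark on $\XX$ the poles of $x$ and $y$, the zeros of $S_y$, and the isolated solutions of $\omega=\pm e^{-\eta/2}$. These are at most $Cnd$ points. The real locus of $\XX$ is a finite union of circles. Each circle contains a marked point, because $x$ has a pole or an extremum on it. Deleting the marked points therefore leaves at most $Cnd$ arcs. Each arc is the graph of a real-analytic function over an open interval. It is either \emph{flat}, with $|\omega|\le e^{-\eta/2}$ throughout, or \emph{steep}, with $|\omega|>e^{-\eta/2}$ throughout.

Let $x\in A(S,\eta)$ with $x<e^{\eta/10}$, and let $(\xi,\zeta)$ be a corresponding zero of the original polynomial. Then $|\zeta-M(\xi)|\le5e^{-\eta}$. Suppose that $x$ is not within $e^{-\eta}$ of the abscissa of a marked point or of a deleted line. Then $(\xi,\zeta)$ lies on an arc which extends over $x$. If the arc is flat, the equation $y'=xy-1+\omega$ between $\xi$ and $x$ shows that $|y(x)|\le2$, whence $\Psi(x)=1$. If it is steep, Recipe~2 confines $\xi$ to one interval of length $20e^{-\eta/2}$ per arc.

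Thus $A(S,\eta)\setminus\{\Psi=1\}$ is covered by $[e^{\eta/10},\infty)$ and at most $Cnd$ discs of radius $e^{-\eta/3}$. Each of these sets contributes at most $C/\eta$ to the capacity. For a disc, use the test function which decreases logarithmically from $1$ to $0$ between the distances $e^{-\eta/3}$ and $e^{-\eta/6}$ from its centre. For the half-line, use the one which increases logarithmically between $|x|=e^{\eta/20}$ and $|x|=e^{\eta/10}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Suppose that a function of type $(n,d)$ has relative error at most $e^{-\eta}/2$ on $I$, where $\eta\ge200$. By \eqref{M}, $I\subset A(S,\eta)$ for some $S\ne0$ of type $(n,d)$. With $\rho^2:=\max\{25,\eta/(4d)\}$, Lemma~\ref{lem:curve} yields $\eta\cp_{\rho,\eta}(I)\le Cnd$.

If $I=[0,\infty)$, then Lemma~\ref{lem:cap}(b) gives $\eta\log\min\{\eta/25,4d\}\le Cnd$. Either $\eta\le25\sqrt{2d}$, or the minimum is at least $\sqrt{2d}$. In both cases $\eta\le Cnd/\log(2d)$.

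If $I=[0,1]$, we obtain $\eta/d\le Cn\log(25+\eta/d)$, and this implies that $\eta/d\le Cn\log(2n)$.
\end{proof}

\paragraph{Remark.}
If $g_k$ has type $(n_0,d)$, then $h_k$ in \eqref{CF} has type $(n_0+kd,d)$. So no modifications $g_k$ of bounded type can make Laplace's continued fraction converge faster than geometrically, in terms of the maximal relative error on $[0,\infty)$.

\section{Bounds of Optimal Order}
\label{Upper}

\begin{Theorem}
\label{thm:upper}
For $1\le d\le n$,
\[
	E_{[0,\infty)}(n,d) \ \le \ \exp\Bigl(-\frac{cnd}{\log(2d)}\Bigr)
	\qquad\text{and}\qquad
	E_{[0,1]}(n,d) \ \le \ \exp\bigl(-cnd\log(2n)\bigr) .
\]
\end{Theorem}

The plan is as follows. Linear algebra provides a polynomial which is small along the graph of $M$. Its level curves approximate $M$, except where the polynomial is small on a whole neighbourhood of the graph. At those places a polynomial of much lower degree is small, too, and Lemma~\ref{lem:curve} shows that they form a set of small capacity. On that set we start again with half the degrees.

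\paragraph{Parameters.}
Let $\kappa\ge2$ be an integer, to be fixed after Lemma~\ref{lem:sublevel}. The constants $c,C$ do not depend on $\kappa$. We call $(n,d,\lambda)$ \emph{admissible} if
\[
	d_*\le d\le n \qquad\text{and}\qquad \lambda\ge nd^{0.9} ,
\]
where $d_*$ is sufficiently large, depending only on $\kappa$. For such a triple we set
\[
	\rho:=\sqrt{\lambda/d}, \qquad \eps:=e^{-\lambda/(100\kappa)}, \qquad \cp:=\cp_{\rho,\lambda} .
\]
Note that $n^{0.45}\le\rho\le\sqrt\lambda/2$. The graph of $M$ is mapped into a bounded set by
\[
	u(x):=\frac{\rho}{2\rho+x}, \qquad p(x):=(u(x),M(x))\in[0,1/2]\times[0,1.26] \quad\text{for } x\ge0.
\]
For a polynomial $P(u,y)$ let $\|P\|$ be the maximum of $|P|$ over all complex $|u|,|y|\le2$. For $B\subset[0,\infty)$ let $B^+$ be the set of all $x\ge0$ at distance less than $\eps^2$ from $B$.

\subsection{Polynomials which are small along Mills' ratio}

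\paragraph{A truncated integral.}
In this paragraph we assume only that $5\le\rho\le\sqrt\lambda/2$. Let $\Omega$ be the complement, in the Riemann sphere, of the half-annulus
\[
	K \ := \ \{z:\rho\le|z|\le10\sqrt\lambda,\ \re z\le0\} .
\]
Since $K$ contains the disc $|z+2\rho|\le\rho$, we have $|u|<1$ on $\Omega$. For $z\in K$ and $x\ge0$ we have $|z-x|\ge(2\rho+x)/3$ and $|2\rho+z|\le11\sqrt\lambda$. Hence
\begin{equation}
\label{distance}
	\mathrm{dist}\bigl(u(K),[0,1/2]\bigr) \ \ge \ \rho/(33\sqrt\lambda) .
\end{equation}
Moving the path of integration in $M(x)=\int_\R\phi(t)(x-it)^{-1}dt$, $x>0$, gives
\[
	M(x) \ = \ \frac1{\sqrt{2\pi}}\int_\R\frac{e^{z(t)^2/2}}{x-z(t)}\,dt
	\quad\text{for } x\ge0, \qquad z(t):=-\rho-1+it .
\]
Let $\Mt(x)$ be the same expression with the integral restricted to $|t|\le3\sqrt\lambda$. These points $z(t)$ have distance at least $1$ from $\Omega$, and $|e^{z(t)^2/2}|\le e^{\rho^2-t^2/2}$ for all $t$. So $\Mt$ is analytic on $\Omega$, real on $[0,\infty)$ and zero at $\infty$, and
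\begin{equation}
\label{truncated}
	|\Mt|\le e^{\rho^2} \ \text{ on } \Omega, \qquad
	|\Mt(x)-M(x)|\le\frac{e^{-4\lambda}}{1+x} \ \text{ for } x\ge0 .
\end{equation}

\begin{Lemma}
\label{lem:small}
There is an absolute constant $C_1$ with the following property. Let $(n,d,\lambda)$ be admissible, $B\subset[0,1/\eps]$ and $N:=C_1\lambda\cp(B^+)$.

\noindent
{\rm(a)} If $N\le nd$, there is a real polynomial $P$ of type $(n,d)$ with $\|P\|=1$ and $|P(p(x))|\le e^{-2\lambda}$ for $x\in B^+$.

\noindent
{\rm(b)} If $N\log(33\sqrt d)\le\lambda$, there is a real polynomial $R$ of degree at most $N$ with $|R(u(x))-M(x)|\le e^{-2\lambda}$ for $x\in B^+$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:small}]
We may assume that $B\neq\emptyset$. Let $g$ be the Green function of $\Omega$. The domain $\Omega$ contains the unit disc about any $a\ge0$ and is contained in $\{|u|<1\}$. Thus
\begin{equation}
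\label{Green}
	-\log|x-a| \ \le \ g(x,a) \ \le \ -\log|u(x)-u(a)| \quad\text{for } x,a\ge0 .
\end{equation}
In the manner of Leja points, choose $a_1,a_2,\ldots\in B^+$ successively with $\sum_{j<i}g(a_i,a_j)<4\lambda$, as long as this is possible. We claim that at most $N$ points can be chosen.

Suppose that $a_1,\ldots,a_\nu$ have been chosen. By \eqref{Green} their mutual distances exceed $e^{-4\lambda}$. Take intervals $I_i\subset B^+$ of length $e^{-5\lambda}$ with $a_i\in I_i$, and let $\mu$ be the sum of the uniform probability measures on them. Harnack's inequality gives $g\le2g(a_i,a_j)$ on $I_i\times I_j$ for $i\ne j$. On $I_i\times I_i$ we have $g(x,a)\le\lambda-\log|x-a|$ by \eqref{Green}. Therefore $\iint g\,d\mu\,d\mu\le C\lambda\nu$.

There is a Lipschitz function $\chi$ with values in $[0,1]$ which vanishes on $K$, equals $1$ on $[0,\infty)$ and outside $\{\rho/2<|x|<20\sqrt\lambda\}$, and satisfies $|\nabla\chi|\le C/|x|$. Let $\Psi$ be a test function with $\Psi=1$ on $B^+$. Then $\chi\Psi$ vanishes on $K$. Pairing it with the Green potential of $\mu$ in the Dirichlet inner product, we get
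\[
	\nu^2 = \Bigl(\int\chi\Psi\,d\mu\Bigr)^2
	\le \frac{\DD(\chi\Psi)}{2\pi}\iint g\,d\mu\,d\mu
	\le C\lambda\nu\bigl(\DD(\Psi)+\LL_{\rho/2,\,20\sqrt\lambda}(\Psi)\bigr) .
\]
This proves the claim for a suitable $C_1$. So the selection stops at some $\nu\le N$, and then
\begin{equation}
\label{nodes}
	\sum_{i=1}^\nu g(x,a_i) \ \ge \ 4\lambda \quad\text{for all } x\in B^+ .
\end{equation}

(a) The real polynomials of type $(n,d)$ form a space of dimension greater than $nd$. Hence there is one with $\|P\|=1$ such that $F:=P(u,\Mt)$ vanishes at $a_1,\ldots,a_\nu$. On $\Omega$ we have $|F|\le\max(1,|\Mt|)^d\le e^\lambda$. By the maximum principle and \eqref{nodes}, $|F|\le e^{-3\lambda}$ on $B^+$. Now use \eqref{truncated} and the Cauchy estimate $|P_y|\le2$ for $|u|\le2$, $|y|\le3/2$.

(b) Regard $\Mt$ as a function of $u$, and let $R$ be its interpolation polynomial at $u(a_1),\ldots,u(a_\nu)$. The usual remainder formula and Cauchy's estimate, together with \eqref{distance}--\eqref{nodes}, show that on $B^+$,
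\[
	|R(u(x))-\Mt(x)| \ \le \ e^{\rho^2}(33\sqrt d)^\nu\prod_{i=1}^\nu|u(x)-u(a_i)|
	\ \le \ e^{\lambda/4+\lambda-4\lambda} .
\]
The assertion follows from \eqref{truncated}.
\end{proof}

\subsection{From small values to nearby zeros}

The next lemma provides a polynomial substitute for $P^{1/k}$. It is a quantitative form of an argument of Bombieri (1970); see also Skoda (1977).

\begin{Lemma}
\label{lem:root}
Let $P$ be a complex polynomial of any type $(n,d)$ with $\|P\|=1$, and let $k\ge2$. Then there is a complex polynomial $Q$ of type $(n/k+3,d/k+3)$ with $\|Q\|=1$ and the following property. If $a\in[0,2]^2$, $0<\tau\le1$ and $|P|\le\delta$ on the real square $a+[-\tau,\tau]^2$, then
\[
	|Q(a)| \ \le \ C(n+d)^3\,\tau^{-2}\,\delta^{1/k} .
\]
\end{Lemma}

Using this lemma repeatedly, we can pass from the zero sets in Lemma~\ref{lem:curve} to sets of small values.

\begin{Lemma}
\label{lem:sublevel}
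There is an absolute constant $C_2$ with the following property. Let $(n,d,\lambda)$ be admissible, and let $Q$ be a complex polynomial of type $(n/\kappa+3,d/\kappa+3)$ with $\|Q\|=1$. Then $Z:=\{x\ge0:|Q(p(x))|\le e^{-\lambda/(2\kappa)}\}$ satisfies
\[
	\cp(Z^+) \ \le \ C_2\,\frac{\log^2\kappa}{\kappa}\,\frac{nd}{\lambda} .
\]
\end{Lemma}

We now fix $\kappa$ such that $4C_1C_2\log^2\kappa\le\kappa$. Then one step of our construction reads as follows.

\begin{Lemma}
\label{lem:step}
Let $(n,d,\lambda)$ be admissible, and let $B\subset[0,1/\eps]$ with $C_1\lambda\cp(B^+)\le nd$. Then there are a real polynomial $S\ne0$ of type $(82\kappa n,82\kappa d)$ and a set $B_1\subset B$ with
\[
	C_1\lambda\cp(B_1^+) \ \le \ nd/4
\]
such that for each $x\in B\setminus B_1$, the equation $S(x,y)=0$ has a real solution with $|y-M(x)|\le41\kappa\,\eps^3$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:root}]
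We use the following result of H\"ormander (1990, Theorem~4.4.2). If $w$ is plurisubharmonic on $\C^2$ and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-w}<\infty$, then $\bar\partial v=f$ has a solution with
\[
	\int|v|^2e^{-w}(1+|z|^2)^{-2} \ \le \ \int|f|^2e^{-w} .
\]
Let $m:=n+d$, and choose $z_0$ in the closed bidisc of radius $2$ with $|P(z_0)|=1$. Since $|P|\le e$ on the bidisc of radius $2(1+1/m)$, Cauchy's estimate gives $|P|\ge1/2$ on a ball of radius $r=c/m$ about $z_0$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in this ball, with $\chi=1$ for $|z-z_0|\le r/2$ and $|\bar\partial\chi|\le C/r$. We take
\[
	f:=\bar\partial\chi, \qquad w(z):=(2/k)\log|P(z)|+4\log|z-z_0| ,
\]
so that $\int|f|^2e^{-w}\le Cm^2$. The function $G:=\chi-v$ is entire. Since $e^{-w}$ is not integrable at $z_0$, we have $v(z_0)=0$ and $G(z_0)=1$. Moreover,
\begin{equation}
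\label{L2}
	\int_{\C^2}|G|^2|P|^{-2/k}(1+|z|^2)^{-4} \ \le \ Cm^2 .
\end{equation}
For $|y|\le2$ we have $|P(u,y)|\le(1+|u|)^n$, so $|G|^2(1+|u|)^{-2n/k-8}$ is integrable over $\C\times\{|y|\le2\}$. The powers of $u$ are orthogonal on circles, whence $G$ contains no power $u^j$ with $j\ge n/k+3$. The same argument applies to $y$. Thus $Q:=G/\|G\|$ has the required type, and $|Q|\le|G|$.

By Bernstein's inequality for ellipses, a polynomial of degree at most $m$ which is bounded by $1$ on $[-1,1]$ is bounded by $e$ on the disc of radius $1/m$ about $0$. Applied in both variables, this gives $|P|\le e^2\delta$ on the bidisc of radius $\tau/m$ about $a$. The mean value inequality on that bidisc and \eqref{L2} yield $|G(a)|^2\le C(m/\tau)^4m^2\delta^{2/k}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sublevel}]
Let $Q_0:=Q$, and obtain $Q_{j+1}$ from $Q_j$ by Lemma~\ref{lem:root} with $k=2$. With
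\[
	n_j:=\frac{n}{\kappa2^j}+6, \qquad d_j:=\frac{d}{\kappa2^j}+6, \qquad
	\mu_j:=\frac{\lambda}{2\kappa3^j}, \qquad \tau_j:=e^{-\mu_j/20} ,
\]
the polynomial $Q_j$ has type $(n_j,d_j)$. Let $J$ be the smallest integer with $\kappa2^J\ge d$. Then $d_J\le7$ and $2^J\le2d/\kappa\le d$. For $j\le J$ we have $n_j\le13n/(\kappa2^j)$, $d_j\le13d/(\kappa2^j)$ and $(3/2)^j\le d^{0.6}$. Since $\lambda\ge nd^{0.9}\ge d^{1.9}$, it follows that
\begin{equation}
\label{sizes}
	\mu_j\ge\frac{\lambda^{0.15}}{2\kappa}, \qquad
	\frac{\mu_j}{d_j}\ge\frac{\mu_j}{n_j}\ge\frac{d^{0.3}}{26}, \qquad
	\frac{n_jd_j}{\mu_j}\le C\Bigl(\frac34\Bigr)^j\frac{nd}{\kappa\lambda} .
\end{equation}
In particular, $\log n$ and $\log\rho$ are arbitrarily small compared with $\mu_j$ if $d_*$ is large.

Let $\Sigma_j(x):=p(x)+[-\tau_j,\tau_j]^2$. Let $Z_j$ be the set of all $x\ge0$ such that $|Q_j|$ takes the value $2e^{-\mu_j}$ on $\Sigma_j(x)$. Let $Z_*$ be the set of all $x\ge0$ such that $|Q_J|\le2e^{-\mu_J}$ on $\Sigma_J(x)$. If $|Q_j(p(x))|\le e^{-\mu_j}$ and $x\notin Z_j$, then $|Q_j|<2e^{-\mu_j}$ on $\Sigma_j(x)$, and Lemma~\ref{lem:root} gives
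\[
	|Q_{j+1}(p(x))| \ \le \ Cn^3e^{\mu_j/10-\mu_j/2} \ \le \ e^{-\mu_{j+1}} .
\]
By induction, $Z\subset Z_0\cup\cdots\cup Z_J\cup Z_*$.

\emph{The sets $Z_j$.} For real $x,y$ define
\[
	S_j(x,y) \ := \ (2\rho+x)^{2\lfloor n_j\rfloor}\bigl(|Q_j(u(x),y)|^2-4e^{-2\mu_j}\bigr) .
\]
This is a real polynomial of type $(2n_j,2d_j)$, and it is nonzero because $\|Q_j\|=1$. Let $\eta_j:=\mu_j/40$, so that $\tau_j=e^{-2\eta_j}$ and $\eps^2\le e^{-1.6\eta_j}$. If $x\in Z_j$ and $x\le e^{\eta_j/10}+1$, then $u(x)\ge e^{-\eta_j/10}$. So $S_j$ has a real zero $(\xi,\zeta)$ with
\[
	|\xi-x|\le2\rho\tau_j/u(x)^2\le e^{-1.5\eta_j} \qquad\text{and}\qquad |\zeta-M(x)|\le\tau_j .
\]
This shows that $Z_j^+\subset A(S_j,\eta_j)$. With $\rho_j^2:=\eta_j/d_j$, the pair $(\rho_j,\eta_j)$ satisfies \eqref{rho.eta}, by \eqref{sizes}. Hence Lemma~\ref{lem:curve} yields $\cp_{\rho_j,\eta_j}(Z_j^+)\le Cn_jd_j/\mu_j$. Since $\rho_j\le\rho$ and $\lambda/\eta_j=80\kappa3^j$, Lemma~\ref{lem:cap}(a) turns this into
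\begin{equation}
\label{Zj}
	\cp(Z_j^+) \ \le \ C(j+\log\kappa)^2\,n_jd_j/\mu_j .
\end{equation}

\emph{The set $Z_*$.} Write $Q_J=\sum_{i=0}^7q_i(u)y^i$. On the disc $|u|\le2$ all $q_i$ are bounded by $1$, and one of them, say $q$, has maximum modulus at least $2^{-8}$. For $x\in Z_*$, the polynomial $Q_J(u(x),\cdot)$ is bounded by $2e^{-\mu_J}$ on $[M(x)-\tau_J,M(x)+\tau_J]$. So its coefficients are bounded by $C\tau_J^{-7}e^{-\mu_J}\le e^{-\mu_J/2}$. Consequently,
\[
	|q\circ u| \ \le \ e^{-\mu_J/2}+\eps^2 \ \le \ e^{-\mu_J/30} \quad\text{on } Z_*^+ .
\]
Let $\Psi=1$ where $|q\circ u|\le e^{-\mu_J/30}$ and $\Psi=0$ where $|q\circ u|\ge e^{-\mu_J/60}$, with linear interpolation in $\log|q\circ u|$. As in \eqref{energy}, $\DD(\Psi)\le Cn_J/\mu_J$.

The function $u$ maps the disc $|x|\le\rho/2$ onto the disc $|u-8/15|\le2/15$. Enlarged by the factor $19$, the latter contains the disc $|u|\le2$. So for each $r\in[\rho/2,\rho]$, the maximum principle and \eqref{sizes} give
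\[
	\max_{|x|=r}|q(u(x))| \ \ge \ 2^{-8}\,19^{-n_J} \ \ge \ e^{-\mu_J/60} .
\]
Thus $\Psi$ has a zero on each of these circles, and $\LL_{\rho/2,\rho}(\Psi)\le C\DD(\Psi)$. We apply Lemma~\ref{lem:cap}(a) with $s=20\sqrt d$ and recall that $d\le\kappa2^J$. This shows that $\cp(Z_*^+)$ is bounded by the right-hand side of \eqref{Zj} with $j=J$.

Summing these bounds with the help of \eqref{sizes} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Take $P$ from Lemma~\ref{lem:small}(a). Let $\sigma:=\eps^3$, $t:=40\kappa$ and
\[
	S(x,y) \ := \ \prod_{i=0}^t(2\rho+x+i\sigma)^{2\lfloor n\rfloor}
		\bigl(P(u(x+i\sigma),y)^2-e^{-2\lambda}\bigr) .
\]
This polynomial has the asserted type, and it is nonzero because $\|P\|=1$. Let $B_1$ be the set of all $x\in B$ such that $S(x,\cdot)$ has no real zero within $(t+1)\sigma$ of $M(x)$.

Fix $x\in B_1$. For $s\in[-\sigma,\sigma]$ consider $f_s(\xi):=P(u(\xi),M(\xi)+s)$. The points $x+i\sigma$, $0\le i\le t$, belong to $B^+$, so $|f_0(x+i\sigma)|\le e^{-2\lambda}$. Also $|M(x+i\sigma)+s-M(x)|\le(t+1)\sigma$. By the intermediate value theorem and the definition of $B_1$,
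\[
	|f_s(x+i\sigma)| \ < \ e^{-\lambda} \quad\text{for } |s|\le\sigma \text{ and } i=0,\ldots,t .
\]
The function $f_s$ is analytic and bounded by $1$ for $\re\xi\ge-1/10$, because $M(-1/10)<1.4$. Lagrange interpolation with remainder at these $t+1$ points shows that
\[
	|f_s(\xi)| \ \le \ C_\kappa(e^{-\lambda}+\sigma^{t+1}) \ \le \ 2C_\kappa e^{-\lambda}
	\quad\text{for } \xi\in[x-\sigma,x+\sigma] ,
\]
where $C_\kappa$ depends only on $\kappa$. Since $u(x)\ge\eps$, each point of the square $p(x)+[-\eps^6,\eps^6]^2$ equals $(u(\xi),M(\xi)+s)$ with $|\xi-x|\le2\rho\eps^4\le\sigma/10$ and $|s|\le\sigma$. Hence $|P|\le2C_\kappa e^{-\lambda}$ on this square.

Let $Q$ be the polynomial from Lemma~\ref{lem:root} with $k=\kappa$; it does not depend on $x$. For all $x\in B_1$,
\[
	|Q(p(x))| \ \le \ Cn^3\eps^{-12}(2C_\kappa e^{-\lambda})^{1/\kappa}
	\ = \ C(2C_\kappa)^{1/\kappa}n^3e^{-0.88\lambda/\kappa} \ \le \ e^{-\lambda/(2\kappa)} .
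\]
Now the bound for $\cp(B_1^+)$ follows from Lemma~\ref{lem:sublevel} and the choice of $\kappa$.
\end{proof}

\subsection{Combining the steps}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
\emph{Large $d$.} Suppose that $d\le n$ and that $d$ exceeds a sufficiently large absolute constant. With a small absolute constant $c_1>0$ let
\[
	\lambda:=c_1nd/\log d \ \text{ if } I=[0,\infty), \qquad
	\lambda:=c_1nd\log n \ \text{ if } I=[0,1] .
\]
Then $(n,d,\lambda)$ is admissible. Let $B_0:=I\cap[0,1/\eps]$. In the first case, $\Psi\equiv1$ shows that $\cp(B_0^+)\le2\pi\log(40\sqrt d)$. In the second case, a logarithmic cutoff between $|x|=2$ and $|x|=\rho/2$ shows that $\cp(B_0^+)\le2\pi/\log(\rho/4)\le C/\log n$. So we may choose $c_1$ such that $C_1\lambda\cp(B_0^+)\le nd$ in both cases.

Let $\ell$ be the smallest integer with $4^\ell\ge d$. Since $2^{-\ell}d\ge\sqrt d/2$, the triples $(2^{-i}n,2^{-i}d,\lambda)$, $0\le i\le\ell$, are admissible. They share the same $\eps$, while $\rho$ increases with $i$, so their capacities decrease with $i$. Therefore Lemma~\ref{lem:step} can be applied for $i=0,\ldots,\ell-1$ in turn. We obtain sets $B_0\supset B_1\supset\cdots\supset B_\ell$ and real polynomials $S_i\ne0$ of type $(82\kappa2^{-i}n,82\kappa2^{-i}d)$. For $x\in B_i\setminus B_{i+1}$, the polynomial $S_i(x,\cdot)$ has a real zero within $41\kappa\eps^3$ of $M(x)$.

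For the last triple, $C_1\lambda\cp(B_\ell^+)\le4^{-\ell}nd\le n$. Since $n\log(33\sqrt d)\le\lambda$, Lemma~\ref{lem:small}(b) provides a polynomial $R$ of degree at most $n$ with $|R\circ u-M|\le e^{-2\lambda}$ on $B_\ell$. Now consider
\[
	S(x,y) \ := \ (xy-1)\,(2\rho+x)^{\lfloor n\rfloor}\bigl(y-R(u(x))\bigr)\prod_{i=0}^{\ell-1}S_i(x,y) .
\]
This is a nonzero polynomial of type $(166\kappa n,166\kappa d)$. For each $x\in I$ it has a real zero $y$ with $|y/M(x)-1|\le\eps$. For $x\le1/\eps$ this follows from \eqref{M} and $41\kappa\eps^3(1+1/\eps)\le\eps$. For $x>1/\eps$ take $y=1/x$ and use \eqref{Gordon}. Setting $h(x):=1/y$ we obtain
\[
	E_I(166\kappa n,166\kappa d) \ \le \ e^{-\lambda/(100\kappa)} .
\]
As $\kappa$ is an absolute constant, this proves the theorem for all $d$ above some absolute constant.

\emph{Bounded $d$.} Since $E_I(n,d)\le E_I(n,1)$, it remains to treat $d=1$. By \eqref{M}, the function $h(x)=1+x$ has relative error at most $1-2/\pi$, so we may assume that $n$ is large. On $[0,1]$, the Taylor polynomial of $M$ of degree $\lfloor n\rfloor$ has error at most $Ce^{n/2}n^{-n/2}$, by Cauchy's estimate on $|x|=\sqrt n$.

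On $[0,\infty)$ we expand in a M\"obius variable, as is common for the error function (Weideman 1994). We use $\Mt$ with a large $\lambda$ and $\rho=\sqrt\lambda/2$. By \eqref{truncated} and the maximum principle, $\Mt/u$ is analytic on $\Omega$ and bounded by $22e^{\lambda/4}$. By \eqref{distance}, $u(\Omega)$ contains all points at distance less than $1/66$ from $[0,1/2]$. So Bernstein's theorem on polynomial approximation gives a real polynomial $R$ of degree at most $C\lambda$ with $|R(u)-\Mt/u|\le e^{-\lambda}$ for $x\ge0$. By \eqref{M} and \eqref{truncated}, the function $uR(u)$ has relative error at most $(\rho+1)e^{-\lambda}\le e^{-\lambda/2}$. Finally, take $\lambda=cn$.
\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:upper} is an existence result, and its constants are far too poor for numerical purposes. The functions $h$ in its proof can be taken piecewise analytic with finitely many pieces, because over a bounded interval each branch of $S=0$ meets the band $|y/M-1|\le\eps$ in finitely many intervals and points. We have not shown that $h$ can be taken continuous when $d$ is large. Nor have we shown that Theorem~\ref{thm:lower} is sharp when $d/n$ is large.

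\section*{References}
\begin{list}{}{\leftmargin1.5em \itemindent-1.5em \itemsep0pt}
\item Avram, F. (2013). On D\"umbgen's exponentially modified Laplace continued fraction for Mill's ratio. arXiv:1306.2989.
\item Birnbaum, Z.W. (1942). An inequality for Mill's ratio. \emph{Ann.\ Math.\ Statist.} 13, 245--246.
\item Bombieri, E. (1970). Algebraic values of meromorphic maps. \emph{Invent.\ Math.} 10, 267--287.
\item Borwein, P.B. (1986). Quadratic Hermite--Pad\'e approximation to the exponential function. \emph{Constr.\ Approx.} 2, 291--302.
\item Coman, D. and Poletsky, E.A. (2007). Transcendence measures and algebraic growth of entire functions. \emph{Invent.\ Math.} 170, 103--145.
\item D\"umbgen, L. (2010). Bounding standard Gaussian tail probabilities. arXiv:1012.2063, revised version of December 2026.
\item Gasull, A. and Utzet, F. (2014). Approximating Mills ratio. \emph{J.\ Math.\ Anal.\ Appl.} 420, 1832--1853.
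\item Gonchar, A.A. and Rakhmanov, E.A. (1987). Equilibrium distributions and degree of rational approximation of analytic functions. \emph{Mat.\ Sb.} 134, 306--352.
\item Gordon, R.D. (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. \emph{Ann.\ Math.\ Statist.} 12, 364--366.
\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Khovanskii, A.G. (1991). \emph{Fewnomials}. American Mathematical Society.
\item Kouba, O. (2006). Inequalities related to the error function. arXiv:math/0607694.
\item Sampford, M.R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann.\ Math.\ Statist.} 24, 130--132.
\item Shenton, L.R. (1954). Inequalities for the normal integral including a new continued fraction. \emph{Biometrika} 41, 177--189.
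\item Skoda, H. (1977). Estimations $L^2$ pour l'op\'erateur $\bar\partial$ et applications arithm\'etiques. \emph{Lecture Notes in Math.} 578, 314--323.
\item Weideman, J.A.C. (1994). Computation of the complex error function. \emph{SIAM J.\ Numer.\ Anal.} 31, 1497--1518.
\item Wielonsky, F. (1997). Asymptotics of diagonal Hermite--Pad\'e approximants to $e^z$. \emph{J.\ Approx.\ Theory} 90, 283--298.
\item Wirsing, E. (1961). Approximation mit algebraischen Zahlen beschr\"ankten Grades. \emph{J.\ Reine Angew.\ Math.} 206, 67--77.
\end{list}

\end{document}
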